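# Exact Conditions for the Consistency of Geometric Level Set Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric level set classifier minimizes a margin-based loss of the signed Euclidean distance to the decision boundary, plus a multiple of the boundary's surface area. Necessary and sufficient conditions on the margin scale and the regularization weight are given for its near-global minimizers to be Bayes consistent for every distribution whose inputs have a density on $[0,1]^D$, $D\ge2$. They apply to a class of losses that includes the logistic, hinge and exponential losses. With a fixed margin scale, as originally proposed, the classifier is inconsistent for every choice of weights. With a suitably shrinking scale it can be consistent in two different ways, and in one of them it fits nearly all of the label noise. For any number of classes, a least-area boundary that separates the training set with a prescribed margin is consistent exactly when the margin lies in an explicit window. In that window its normalized area converges to the Bayes error.

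**Keywords:** level set methods, signed distance function, surface area, consistency, benign overfitting

## 1. Introduction

Varshney and Willsky (2010) proposed a classifier built from two geometric quantities. The margin of an example is its signed Euclidean distance to the decision boundary, and the complexity of the boundary is its surface area. The goal of this paper is to determine when a classifier built in this way learns the Bayes rule, and which of the two quantities is responsible.

Section 3.2 of their paper concludes that the method is consistent for Fisher-consistent losses. That conclusion does not hold. Fisher consistency (Lin, 2004; Bartlett et al., 2006) describes the minimizer of the expected loss over all measurable functions. A signed distance function has unit slope, so it cannot in general approach that minimizer, however much area is allowed. There is also a second difficulty. A very small sphere has almost no area, yet it changes the signed distance far away. A minimizer can therefore scatter small components through the input space at almost no cost.

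We measure margins in units of a length $h\le1$, the original method being $h=1$. Let $\mathrm L$ be the loss, $n$ the sample size, and $\lambda$ the weight of the area relative to the average loss. The outcome depends on $h$ and on a second length $\rho$, defined by

$$\mathrm L(\rho/h)=n\lambda\rho^{D-1}.$$

At radius $\rho$, the cost of a sphere around one example balances the loss of that example. Let $D\ge2$, and let the loss be continuous and nonincreasing, smooth with negative slope at zero, and exponentially decaying. We prove that near-global minimizers are consistent for all distributions with an input density if and only if

$$h\to0,\qquad n\rho^{D-1}\to\infty,\qquad nh^D+\frac1{n\rho^D}\to\infty .$$

When $h$ is much larger than the sample spacing $n^{-1/D}$, the margin prevents overfitting and the area term is not needed. When $h$ and $\rho$ are both much smaller than the spacing, the classifier may enclose nearly every noisy example in its own small sphere. The area term then selects the Bayes rule outside the spheres, because that rule needs the fewest of them. The same mechanism shows that the least area needed to separate the training set with margin $h$ is asymptotically proportional to the Bayes error, provided that $n^{-1/(D-1)}\ll h\ll n^{-1/D}$.

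The closest earlier result known to us is that of García Trillos and Murray (2017). They identify overfitting, consistent and underfitting regimes for total variation on a proximity graph, assuming a continuous density bounded above and below and a Bayes region of finite perimeter. Their functional has no margin, and a very small regularization weight leads to overfitting. Here, for the hinge loss, the weight may be arbitrarily small, and neither the density nor the Bayes region needs any regularity.

Input-space margins have been used by Akaho (2004), Boczko and Young (2005), Elsayed et al. (2018) and Atzmon et al. (2019). Von Luxburg and Bousquet (2004) study Lipschitz decision functions, which form a convex class and, unlike signed distance functions, can be locally flat. Other geometric penalties appear in Lin et al. (2012) and Bai et al. (2015). Adversarial training can be viewed as a nonlocal perimeter penalty (Bungert et al., 2023), but its theory of surrogate losses concerns the adversarial risk (Frank, 2024).

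Consistent interpolating rules were constructed by Devroye et al. (1998) and Belkin et al. (2018). In fixed dimension, minimum-norm interpolation with the Laplace kernel is inconsistent (Rakhlin and Zhai, 2019), whereas kernels with a spike built in can succeed (Haas et al., 2023). Our small spheres play the role of those spikes, and they arise from the isoperimetric inequality.

Boundary size has also been used as an empirical measure of complexity (Ho and Basu, 2002; Burfitt et al., 2026). The spanning tree version of that measure converges to a quantity that bounds the Bayes error but does not determine it (Henze and Penrose, 1999).

Section 2 defines the classifier and states the main theorem, which is proved in Section 3. Section 4 treats least-area separation with any number of classes. Section 5 concludes.

## 2. Binary Level Set Classification with a Margin Scale

Let $\Omega=[0,1]^D$ with $D\ge2$. We write $|\cdot|$ for volume and $\mathrm A(\cdot)$ for $(D-1)$-dimensional Hausdorff measure. The unit ball has volume $v$ and surface area $\omega$. Balls $B(x,r)$ are open, and boundaries are taken relative to $\Omega$.

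The examples $(x_i,y_i)$, $i\le n$, are independent copies of $(X,Y)\in\Omega\times\{\pm1\}$. Throughout, the law $\mu$ of $X$ has a density $p$. Put $\eta(x)=\Pr[Y=1\mid X=x]$ and $\kappa=|2\eta-1|$, and let $\nu$ be the measure with density $\kappa p$. A classifier $\hat y$ has error probability $R(\hat y)$ and training error $R_n(\hat y)$. A Bayes rule $y^*$ has error $R^*$, and

$$R(\hat y)-R^*=\nu(\hat y\ne y^*).$$

A sequence of classifiers is *consistent* if its error probability tends to $R^*$ in probability.

A *contour* is a nonempty closed set $C\subset\Omega$ of finite area. A *signed distance function* is a function $\varphi=\pm\operatorname{dist}(\cdot,C)$ whose sign is constant on each component of $\Omega\setminus C$. For nonrandom sequences $h=h_n\in(0,1]$ and $\lambda=\lambda_n>0$, its energy is

$$\mathrm E(\varphi)=\frac1n\sum_{i=1}^n \mathrm L\big(y_i\varphi(x_i)/h\big)+\lambda\,\mathrm A(C). \tag{1}$$

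For $h=1$, this is the energy of Varshney and Willsky (2010) with weight $n\lambda$, divided by $n$.

Our contours may contain isolated points and pieces across which the sign does not change. Allowing them does not change the infimum of (1). Indeed, $\{\varphi>0\}$ has perimeter at most $\mathrm A(C)$ (Ambrosio et al., 2000, Proposition 3.62). Extend its indicator by reflection and mollify at scale $\varepsilon$. The coarea formula and Sard's theorem give a smooth level set within distance $\varepsilon$ of $C$, of area at most $\mathrm A(C)+\varepsilon$. Now reverse the sign in finitely many tiny balls placed $\varepsilon$-densely along $C$. The result is a smooth separating contour whose signed distance function is within $O(\varepsilon)$ of $\varphi$. Theorem 1 therefore also applies to minimization over smooth separating contours.

We assume that the loss $\mathrm L:\mathbb R\to[0,\infty)$ is continuous and nonincreasing, that it is continuously differentiable near $0$ with $\mathrm L'(0)<0$, and that for some $\theta\in(0,1)$,

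$$\mathrm L(z+1)\le\theta\,\mathrm L(z)\qquad\text{for all } z\ge0. \tag{2}$$

The logistic, hinge, exponential and sigmoid losses all qualify. Convexity is not required.

Define $\rho=\rho_n>0$ and $e=e_n\in(0,\mathrm L(0)]$ by

$$e=\mathrm L(\rho/h)=n\lambda\rho^{D-1}. \tag{3}$$

The equation for $\rho$ has exactly one solution, by monotonicity. A *solution* of the learning problem is any $\varphi=\varphi_n$ with

$$\mathrm E(\varphi)\le\inf\mathrm E+\varepsilon_ne,$$

where $\varepsilon_n\to0$ is an arbitrary nonrandom tolerance.

**Theorem 1** *Under the assumptions above, consider the conditions*

$$\text{(i) } h\to0,\qquad \text{(ii) } n\rho^{D-1}\to\infty,\qquad \text{(iii) } nh^D+\frac1{n\rho^D}\to\infty .$$

*If all three hold, then $\operatorname{sign}\varphi_n$ is consistent for every sequence of solutions and every distribution with an input density. If any one fails, then there is a distribution with uniform inputs and smooth $\eta$ for which no sequence of solutions is consistent.*

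For the hinge loss, $\rho$ is within a factor of two of $\min\{h,(n\lambda)^{-1/(D-1)}\}$. The conditions become

$$h\to0,\qquad\lambda\to0,\qquad nh^{D-1}\to\infty,\qquad nh^D+\frac1{nh^D}+n\lambda^D\to\infty .$$

With $\lambda=2^{-n}$, for example, the classifier is consistent for $n^{-1/D}\ll h\ll1$. It is inconsistent for $h\asymp n^{-1/D}$, and consistent again for $n^{-1/(D-1)}\ll h\ll n^{-1/D}$.

For the logistic loss, take $h=n^{-a}$ and $\lambda=n^{-b}$ with $a,b>0$. Then $\rho\asymp h\log n$ if $a(D-1)+b>1$, and $\rho\asymp(n\lambda)^{-1/(D-1)}$ otherwise. The conditions hold exactly when $a\le1/(D-1)$ and either $a\neq1/D$ or $b<1/D$.

## 3. Consistency Analysis

We first collect some tools, and then prove consistency in the three cases in which $nh^D$ tends to infinity, to a positive constant, and to zero. This gives the first half of Theorem 1. Indeed, every subsequence has a further subsequence of one of these kinds. Condition (ii) implies $\lambda\to0$ by (3), and condition (iii) implies $n\rho^D\to0$ in the last two cases. Section 3.5 proves the second half.

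Below, $\varphi$ is a solution with contour $C$. Terms written $o_P(\cdot)$ are uniform over all solutions.

### 3.1 Area Bounds and Grid Approximation

For a nonempty closed set $K\subset\Omega$, write $d_K(x)=\operatorname{dist}(x,K)/h$. Monotonicity of the loss gives

$$\mathrm L(z')\le\mathrm L(z)+\mathrm L(t)\qquad\text{if } zz'\ge0\text{ and }\min\{|z|,t\}\le|z'|\le|z|. \tag{4}$$

In particular, adding $K$ to a contour raises the loss of example $i$ by at most $\mathrm L(d_K(x_i))$.

For a set $I$ of indices, define

$$V_I=\Omega\cap\bigcup_{i\in I}B\big(x_i,\min\{|\varphi(x_i)|,\rho\}\big),\qquad C_I=\partial V_I\cup\{x_i:i\in I,\ \varphi(x_i)=0\}.$$

**Lemma 2** *We have $\mathrm A(C_I)\le\omega\rho^{D-1}\,\#I$. Suppose that the contour of a signed distance function $\varphi'$ contains $C_I$ and misses $V_I$, and that $\varphi'$ has the sign of $\varphi$ on $V_I$. Then the loss of each example in $I$ is at most $e$ larger under $\varphi'$ than under $\varphi$. Consequently, for large $n$, every solution satisfies*

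$$\mathrm A(C)\le(2+\omega)\,n\rho^{D-1}. \tag{5}$$

**Proof** The set $\partial V_I$ lies in $\#I$ spheres of radius at most $\rho$. The set $V_I$ misses $C$, so the segment from $x_i\in V_I$ to a nearest point of $C$ meets $\partial V_I$. Hence $\min\{|\varphi(x_i)|,\rho\}\le|\varphi'(x_i)|\le|\varphi(x_i)|$ for $i\in I$, and (4) applies with $t=\rho/h$.

Now let $I$ contain all indices, take the contour $C_I$, and use the sign $+1$ outside $V_I$. Comparing energies gives $\lambda\mathrm A(C)\le(1+\omega+\varepsilon_n)e$, which implies (5). ■

For an integer $1/W$, let $\mathcal G_W$ be the set of classifiers that are constant on each cube of the grid of side $W$. For $S\in\mathcal G_W$, let $\partial S$ be the union of the closed faces across which $S$ changes.

Finite sets have no area. Given any nonempty closed $K\subset\Omega$, we may take as a contour $\partial S$ together with one nearest point of $K$ for each example. This shows that

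$$\inf\mathrm E\le\frac1n\sum_{i=1}^n\mathrm L\big(y_iS(x_i)\,d_{K\cup\partial S}(x_i)\big)+\lambda\mathrm A(\partial S), \tag{6}$$

even if $K$ has infinite area.

The rest of this subsection holds for any fixed number of labels. A classifier *has boundary $C$* if $C$ is closed with finite area and the classifier is locally constant on $\Omega\setminus C$.

**Lemma 3** *If $\hat y$ has boundary $C$, then some $S\in\mathcal G_W$ satisfies $|\{\hat y\ne S\}|\le DW\mathrm A(C)$.*

**Proof** Take independent uniform points $x,x'$ in an open grid cube $Q$, and join them by changing one coordinate at a time. Orthogonal projection does not increase area, so each of the $D$ segments meets $C$ with probability at most $\mathrm A(C\cap Q)/W^{D-1}$. If none meets $C$, then $\hat y(x)=\hat y(x')$. Hence, for some $x$, the set $\{x'\in Q:\hat y(x')\ne\hat y(x)\}$ has volume at most $DW\mathrm A(C\cap Q)$. Summing over $Q$ gives the result. ■

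Let $\alpha(t)=\sup\{\mu(B):|B|\le t\}$, which tends to zero with $t$. We use four elementary facts.

**(F1)** For every $\varepsilon>0$, some fixed grid classifier has error less than $R^*+\varepsilon$. If $W\to0$, evaluating it at cube centers gives nonrandom $S^*\in\mathcal G_W$ with $\mathrm A(\partial S^*)=O(1)$ and $R(S^*)\le R^*+\varepsilon$ for large $n$.

**(F2)** If $nW^D\to\infty$, then $\mathcal G_W$ has $\exp(o(n))$ members. By Hoeffding's inequality, $R_n(S)-R(S)=o_P(1)$ uniformly over $\mathcal G_W$.

**(F3)** The probability that at least $\Lambda$ other examples lie within distance $r$ of $x_1$ is at most $\alpha(t)+t$, where $t=(vnr^D/\Lambda)^{1/2}$. Indeed, the function $x\mapsto n\mu(B(x,r))$ has integral at most $vnr^D$, so it exceeds $t\Lambda$ on a set of volume at most $t$. Markov's inequality applies off that set.

**(F4)** Let $h\to0$, and let $\Gamma$ be the union of all faces of a grid of side $w$, where $w/h\to T\ge1$. Then $d_\Gamma\le T$ for large $n$. Splitting according to whether $d_\Gamma\le\sqrt T$ gives

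$$\frac1n\sum_i\mathrm L(d_\Gamma(x_i))\le\chi(T)+o_P(1),\qquad \chi(T)=\mathrm L(\sqrt T)+\mathrm L(0)\,\alpha(4D/\sqrt T).$$

Note that $\chi(T)\to0$ as $T\to\infty$.

### 3.2 Margins Wider than the Sample Spacing

Put $p_0=(1-\kappa)p$, $p_1=\kappa p$ and $\mathrm L_0(z)=(\mathrm L(z)+\mathrm L(-z))/2$. Define

$$\mathrm J(K)=\int_\Omega\big[p_0\,\mathrm L_0(d_K)+p_1\,\mathrm L(d_K)\big]\,dx .$$

For every classifier $\hat y$,

$$\mathbb E\,\mathrm L\big(Y\hat y(X)d_K(X)\big)=\mathrm J(K)+\int_{\hat y\ne y^*}\big[\mathrm L(-d_K)-\mathrm L(d_K)\big]\,d\nu. \tag{7}$$

A wrong sign costs little where $d_K$ is small. We must therefore show that near-minimizers of $\mathrm J$ have little mass in such places.

**Lemma 4** *For every $\varepsilon>0$ there are $\delta,g>0$ such that the following holds for each $T\ge1$ and all sufficiently small $h$. If $d_K\le T$ and $\nu(d_K<\delta)\ge\varepsilon$, then some closed $K'$ has $d_{K'}\le T$ and $\mathrm J(K')\le\mathrm J(K)-g$.*

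**Proof** Choose $\gamma>0$ so that the complement of $\{p_1>\gamma\max(1,p_0)\}$ has $\nu$-measure less than $\varepsilon/2$. Let $c=|\mathrm L'(0)|/2$. Since $\mathrm L_0'(0)=0$, there is $r_0\in(0,1)$ such that $\mathrm L'\le-c$ and $\mathrm L_0'\le\gamma c/2$ on $[0,r_0]$.

Take a grid of side $w_0\in[r_0h/2,r_0h]$, and let $\bar p_0,\bar p_1$ be the averages of $p_0,p_1$ on its cubes. These converge to $p_0,p_1$ in $L^1$ as $h\to0$. The functional $\bar{\mathrm J}$ defined with the averages therefore differs from $\mathrm J$ by $o(1)$, uniformly over sets with $d_K\le T$.

Call a cube *active* if $\bar p_1>\gamma\max(1,\bar p_0)$. On an active cube, $\bar p_0\mathrm L_0+\bar p_1\mathrm L$ has derivative at most $-\gamma c/2$ on $[0,r_0]$. For small $h$, the inactive cubes have $\nu$-measure less than $\varepsilon/2$. Fix $t>0$ with $\alpha(t)\le\varepsilon/2$. Then the part of $\{d_K<\delta\}$ in active cubes has volume at least $t$.

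Let $k=32D$, choose $m\ge1$ with $(1-k^{-D})^m\le t/2$, and set $\delta=r_0k^{-m}/64$. Subdivide each cube repeatedly into $k^D$ equal children. Call a closed cube of side $w$ *full* if $\operatorname{dist}(\cdot,K)\le w/16$ throughout it.

A cube that is not full has a child on which $\operatorname{dist}(\cdot,K)>w/32$. For cubes of generations $0,\dots,m-1$, that child misses $\{d_K<\delta\}$. Thus the points of $\{d_K<\delta\}$ that lie in no full cube of these generations have volume at most $(1-k^{-D})^m\le t/2$. It follows that in one such generation, of side $w$ say, the full cubes inside active cubes have total volume at least $t/(2m)$.

Obtain $K'$ from $K$ by deleting, in each of these selected cubes, the open concentric cube of side $w/2$. Let $x$ lie in the interior of no selected cube. A nearest point of $K$ to $x$ is not deleted. Otherwise the segment joining them would meet the boundary of a full cube at distance at least $w/4$ from $K$. So distances change only inside the selected cubes.

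Inside those cubes, $d_K\le d_{K'}\le w/h\le r_0$. On the concentric cube of side $w/4$, the distance rises from at most $w/16$ to at least $w/8$. Since $w/h\ge r_0k^{-m}/2$,

$$\bar{\mathrm J}(K)-\bar{\mathrm J}(K')\ge\frac{\gamma c}2\cdot\frac{r_0k^{-m}}{32}\cdot4^{-D}\cdot\frac t{2m}.$$

Take $g$ to be half of the right side. Neither $\delta$ nor $g$ depends on $T$. ■

**Proposition 5** *If $h\to0$, $nh^D\to\infty$ and $\lambda\to0$, then every sequence of solutions is consistent.*

**Proof** Fix $\varepsilon>0$, take $\delta,g$ from Lemma 4, and put $g'=\min\{g,\varepsilon[\mathrm L(-\delta)-\mathrm L(\delta)]\}>0$. Choose $T$ with $\chi(T)\le g'/4$, and take $\Gamma$ as in (F4). Then choose a fixed grid classifier $S^*$ with $\mathrm L(-T)(R(S^*)-R^*)\le g'/4$.

The $h^{-1}$-Lipschitz functions on $\Omega$ bounded by $T$ have metric entropy $O(h^{-D})=o(n)$ at each fixed accuracy in the uniform norm (Kolmogorov and Tihomirov, 1961). By Hoeffding's inequality, their empirical and expected losses differ by $o_P(1)$ uniformly.

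Apply this to $S^*d_{K\cup\partial S^*}$, for any closed $K$ with $d_K\le T$. Adding $\partial S^*$ changes $d_K$ only on a set of volume $O(h)$. Hence (6) and (7) give

$$\mathrm E(\varphi)\le\inf_{d_K\le T}\mathrm J(K)+g'/4+o_P(1).$$

Next apply it to $\operatorname{sign}(\varphi)\,d_{K_0}$, where $K_0=C\cup\Gamma$. By (4), (F4) and (7),

$$\mathrm E(\varphi)\ge\mathrm J(K_0)+\int_{\operatorname{sign}\varphi\ne y^*}\big[\mathrm L(-d_{K_0})-\mathrm L(d_{K_0})\big]d\nu-g'/4-o_P(1).$$

With probability tending to one, both $\mathrm J(K_0)-\inf_{d_K\le T}\mathrm J(K)$ and the integral are therefore less than $g'$. The first bound gives $\nu(d_{K_0}<\delta)<\varepsilon$, by Lemma 4. The second gives $\nu(\operatorname{sign}\varphi\ne y^*,\ d_{K_0}\ge\delta)<\varepsilon$. The excess error is thus less than $2\varepsilon$. ■

### 3.3 Margins Comparable to the Sample Spacing

At this scale the contour can adapt to individual examples, and the uniform convergence used above is not available. Instead, we show that fitting the noise is equally profitable under either sign. Comparing energies by reversing random signs in a region is a device familiar from the random field Ising model (see Ding and Zhuang, 2024).

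**Proposition 6** *If $nh^D$ has a limit in $(0,\infty)$, $n\rho^D\to0$ and $\lambda\to0$, then every sequence of solutions is consistent.*

**Proof** Generate the labels as follows. With probability $\kappa(x_i)$, example $i$ is *informative* and $y_i=y^*(x_i)$. Otherwise it is *noise*, and $y_i$ is a fair random sign.

Fix $\varepsilon>0$. Choose $\delta>0$ so that $\alpha(vnh^D\delta^D+4D\delta)\le\varepsilon$ for large $n$, and put $g=\mathrm L(0)-\mathrm L(\delta)>0$. Choose $T\ge1$ with $\chi(T)\le g\varepsilon$.

By (5), $\mathrm A(C)=o(1/h)$. We can therefore choose a nonrandom coarse grid of side $W\to0$ with $W/h\to\infty$ and $W\mathrm A(C)\to0$. Subdivide it into a fine grid of side $w$ with $w/h\to T$, and let $\Gamma$ be the union of the fine faces. By Lemma 3, there is $S\in\mathcal G_W$ such that $N=\{\operatorname{sign}\varphi\ne S\}$ has volume $o(1)$. By (F1), there is a nonrandom $S^*\in\mathcal G_W$ of bounded area with

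$$(\mathrm L(-T)+g)(R(S^*)-R^*)\le g\varepsilon .$$

For a classifier $\hat y$ and a closed set $K\supset\Gamma$, write $F(\hat y,K)=\sum_i\mathrm L(y_i\hat y(x_i)d_K(x_i))$. Each term is at most $\mathrm L(-T)$.

Call a fine cube *crowded* if it holds more than $\Lambda$ examples. By (F3), the expected fraction of examples in crowded cubes tends to zero as $\Lambda\to\infty$, uniformly in $n$. In particular, any collection of $o(n)$ fine cubes, even one depending on the data, holds $o_P(n)$ examples.

*Step 1: replacing $\operatorname{sign}\varphi$ by $S$.* Let $K_0=C\cup\Gamma$ and fix $\gamma>0$. If $d_{K_0}(x_i)<\gamma$, then the replacement changes the $i$th term of $F(\cdot,K_0)$ by at most $\mathrm L(-\gamma)-\mathrm L(\gamma)$. If $d_{K_0}(x_i)\ge\gamma$ and the term changes, then $B(x_i,\gamma h)$ lies in $N$ and in one fine cube. Only $o(h^{-D})=o(n)$ fine cubes can contain such a ball. Letting $\gamma\to0$, and using (4) and (F4), we obtain

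$$F(S,K_0)\le n\mathrm E(\varphi)+ng\varepsilon+o_P(n). \tag{8}$$

*Step 2: the noise favors neither sign.* For a fine cube $Q$ and $\sigma=\pm1$, let

$$G_Q(\sigma)=\min_{K\supset\Gamma}\ \sum_{\text{noise } i:\ x_i\in Q}\mathrm L(\sigma y_id_K(x_i)).$$

It suffices to add to $\Gamma$ one point of the closed cube $Q$ for each noise example in $Q$, so the minimum is attained. Placing these points at the examples shows that $G_Q(\sigma)$ is at most $\mathrm L(0)$ times the number of examples in $Q$.

Condition on the positions and types of the examples. The differences $G_Q(1)-G_Q(-1)$ are then independent. They are also symmetric, because reversing the noise labels in $Q$ exchanges the two minima. Their sum over the uncrowded fine cubes in one coarse cube has expected absolute value at most $\mathrm L(0)\Lambda(W/w)^{D/2}$. Over all coarse cubes, these bounds add to

$$\mathrm L(0)\Lambda\,w^{-D}(w/W)^{D/2}=o(n).$$

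Letting $\Lambda\to\infty$, we conclude that

$$\sum_{\text{coarse }Q'}\Big|\sum_{Q\subset Q'}\big(G_Q(1)-G_Q(-1)\big)\Big|=o_P(n). \tag{9}$$

Choose $K_1$, consisting of $\Gamma$ and at most $n$ points, to attain $G_Q(\sigma)$ in every $Q$ when $\sigma$ is the value of $S^*$ on $Q$. Make this choice a measurable function of the noise examples alone. The set $\{d_{K_1}<\delta\}$ has volume at most $vnh^D\delta^D+4D\delta$. Given the types, it is independent of the informative examples. So it contains at most $n\varepsilon+o_P(n)$ of them.

*Step 3: comparison.* Let $U=\{S\ne S^*\}$, a union of coarse cubes. Let $K$ agree with $K_1$ on $U$ and with $K_0$ elsewhere. By (6) and (8),

$$F(S,K_0)-F(S^*,K)\le ng\varepsilon+o_P(n). \tag{10}$$

Examples outside $U$ contribute nothing to the left side. By (9), the noise examples in $U$ contribute at least $-o_P(n)$.

An informative example in $U$ with $y_i=S^*(x_i)$ contributes at least $\mathrm L(0)-\mathrm L(d_{K_1}(x_i))$. This is nonnegative, and it is at least $g$ if $d_{K_1}(x_i)\ge\delta$. There are $n(R(S^*)-R^*)+o_P(n)$ informative examples with $y_i\ne S^*(x_i)$, and each contributes at least $-\mathrm L(-T)$.

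Finally, $U$ contains $n\nu(U)+o_P(n)$ informative examples, by the union bound used in (F2). Thus (10) yields

$$g\,(\nu(U)-\varepsilon)-(\mathrm L(-T)+g)(R(S^*)-R^*)\le g\varepsilon+o_P(1),$$

and so $\nu(U)\le3\varepsilon+o_P(1)$. Therefore

$$R(\operatorname{sign}\varphi)-R^*\le\alpha(|N|)+\nu(U)+R(S^*)-R^*\le4\varepsilon+o_P(1).\qquad■$$

### 3.4 Margins Narrower than the Sample Spacing

In this subsection we assume

$$nh^D\to0,\qquad n\rho^D\to0,\qquad n\rho^{D-1}\to\infty. \tag{11}$$

Set

$$t=n^{1/D}\max\{h,\rho\},\qquad\xi=t^{1/(4D)},\qquad r=\xi n^{-1/D},\qquad W=1/\lceil t^{1/4}n^{1/D}\rceil .$$

Then $t\to0$, and $n\rho^{D-1}\le tn^{1/D}$ for large $n$. It follows that $W\to0$, $nW^D\to\infty$, $r=o(W)$ and $\max\{h,\rho\}=o(r)$.

Call an example *isolated* if $B(x_i,2r)$ lies in one cube of the grid of side $W$ and contains no other example. Let $I$ index the examples that are not isolated. The $2r$-neighborhood of the grid faces has volume $O(r/W)$. Together with (F3) for $\Lambda=1$, this gives $\#I=o_P(n)$.

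The next lemma says that overriding the surrounding label at an isolated example costs a whole sphere. The sharp constant is essential. The lemma holds for any fixed number of labels and any sequences $h,\rho$ satisfying (11).

**Lemma 7** *Let $\hat y$ have boundary $C$ with $\mathrm A(C)=O(n\rho^{D-1})$. There is $S\in\mathcal G_W$ with $|\{\hat y\ne S\}|=o(1)$ such that all but $o(n)$ isolated examples have the following property. If $S(x_i)\ne y_i$, and if $B(x_i,m)\cap\Omega$ misses $C$ and has label $y_i$ for some $m>0$, then*

$$\mathrm A(C\cap B(x_i,r))\ge(1-o(1))\,\omega m^{D-1}.$$

*The error terms are uniform in $\hat y$ and $i$.*

**Proof** Lemma 3 gives $S$ for which $N=\{\hat y\ne S\}$ has volume $O(t^{3/4})$. The balls $B(x_i,r)$ around isolated examples are disjoint, and $(\xi r)^D=t^{1/2}/n$. So all but $O(t^{1/4}n)$ of them satisfy $|N\cap B(x_i,r)|<(\xi r)^D$.

Consider such an example under the hypotheses of the lemma. Let $G=\{x\notin C:\hat y(x)=y_i\}$ and $f(u)=|G\cap B(x_i,u)|$. Since $G\cap B(x_i,r)\subset N$, we have $f(r)^{1/D}<\xi r$. In particular, $m<r/2$ for large $n$.

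The function $f^{1/D}$ is absolutely continuous on $[r/2,r]$ and increases there by less than $\xi r$. Hence, for some $u\in(r/2,r)$,

$$\mathrm A(G\cap\partial B(x_i,u))=f'(u)\le2D\xi f(u)^{(D-1)/D}.$$

The isoperimetric inequality states that $\mathrm A(\partial H)\ge\omega(|H|/v)^{(D-1)/D}$ for every bounded open $H\subset\mathbb R^D$ (Maggi, 2012, Chapter 14, with the perimeter bound cited in Section 2). The boundary of $H=G\cap B(x_i,u)$ lies in the union of $C\cap B(x_i,r)$ and $G\cap\partial B(x_i,u)$. Therefore

$$\mathrm A(C\cap B(x_i,r))\ge(1-O(\xi))\,\omega\,(f(u)/v)^{(D-1)/D}.$$

The result follows because $f(u)\ge vm^D$. ■

**Proposition 8** *Under (11), every sequence of solutions is consistent. If also $e\to0$, then the training error tends to zero in probability.*

**Proof** Let

$$\beta=\min_{u\ge0}\big[\mathrm L(u/h)+n\lambda\omega u^{D-1}\big],$$

and let $b$ attain the minimum. Comparison with $u=\rho$ shows that $\min\{1,\omega\}e\le\beta\le(1+\omega)e$ and $b=O(\rho)$. Write $\Sigma_I$ for the total loss under $\varphi$ of the examples in $I$.

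By (5), Lemma 7 applies to $\operatorname{sign}\varphi$ and gives a classifier $S$. Consider an isolated example that is not exceptional in that lemma and has $S(x_i)\ne y_i$. If its margin is not positive, then its loss is at least $\mathrm L(0)\ge\beta$. If its margin is positive, then its loss plus $n\lambda\mathrm A(C\cap B(x_i,r))$ is at least $(1-o(1))\beta$. Summing over the disjoint balls gives

$$\mathrm E(\varphi)\ge\Sigma_I/n+\beta\,(R_n(S)-o_P(1)). \tag{12}$$

For an upper bound, fix $\varepsilon>0$ and take $S^*\in\mathcal G_W$ from (F1). Define $\varphi'$ to have the sign of $\varphi$ on $V_I$, the sign $y_i$ on $B(x_i,b)$ for each isolated example misclassified by $S^*$, and the sign $S^*$ elsewhere. Its contour is the union of $C_I$, $\partial S^*\setminus V_I$, and the spheres bounding those balls. A sphere of radius zero is a point. If the union is empty, use a corner of $\Omega$.

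For large $n$, the balls are disjoint from each other and from $V_I$. By Lemma 2, the examples in $I$ and the set $C_I$ contribute at most $\Sigma_I+(1+\omega)e\,\#I$ to $n\mathrm E(\varphi')$. Each enclosed example contributes $\beta$ together with its sphere. Every other isolated example has margin at least $r$, so by (2) its loss is at most

$$\theta^{\lfloor(r-\rho)/h\rfloor}e=o(e).$$

Also $\lambda\mathrm A(\partial S^*)=o(e)$, because $\lambda=e/(n\rho^{D-1})$. Hence

$$\mathrm E(\varphi')\le\Sigma_I/n+\beta\,(R_n(S^*)+o_P(1)). \tag{13}$$

The term $\Sigma_I/n$ may be much larger than $\beta$, but it cancels between (12) and (13). We obtain $R_n(S)\le R_n(S^*)+o_P(1)$. By (F2), and because $\operatorname{sign}\varphi$ and $S$ differ on a set of vanishing volume, $R(\operatorname{sign}\varphi)\le R^*+\varepsilon+o_P(1)$.

The construction leading to (13) can start from any signed distance function. Starting from one that vanishes at every example gives $\inf\mathrm E\le\mathrm L(0)\,\#I/n+O(e)$. The training error is at most $\mathrm E(\varphi)/\mathrm L(0)$, which proves the last claim. ■

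### 3.5 Necessity of the Conditions

In this subsection the inputs are uniform on $\Omega$, and $x^{(1)}$ denotes the first coordinate of $x$. In each proof we pass to a subsequence on which the relevant condition fails.

**Proposition 9** *If (i) fails, then for some smooth $\eta$ no sequence of solutions is consistent.*

**Proof** We may assume that $h\to h_0>0$. Let $\bar{\mathrm L}(z)=(2\mathrm L(z)+\mathrm L(-z))/3$, which has negative derivative at zero. If $\varphi_0$ is the distance to a sufficiently dense finite set, then $\int\bar{\mathrm L}(\varphi_0/h_0)=\mathrm L(0)-4g$ with $g>0$. The contour of $\varphi_0$ has no area.

Take $2\eta(x)-1=(1+2\cos2\pi kx^{(1)})/3$, so that $\eta$ has mean $2/3$. Signed distance functions are uniformly bounded and equicontinuous. By the Riemann–Lebesgue lemma, for a large integer $k$, all of them satisfy

$$\Big|\mathbb E\,\mathrm L(Y\varphi(X)/h_0)-\int\bar{\mathrm L}(\varphi/h_0)\Big|\le g .$$

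For the same reason, their empirical losses converge uniformly to these expectations. Comparison with $\varphi_0$ shows that, with probability tending to one, every solution has $\int\bar{\mathrm L}(\varphi/h_0)\le\mathrm L(0)-g$.

By continuity of $\bar{\mathrm L}$, this bounds $\max|\varphi|$ below by a positive constant independent of $k$. So $\varphi$ has constant sign on an axis-parallel cube in $\Omega$ whose side $s>0$ is independent of $k$ and $n$. If $k>2/s$, that cube contains a complete period of $\eta$. Since $2\eta-1$ takes both signs on a period, the excess error is bounded away from zero. ■

The competitor $\varphi_0$ has zero area, and it can be approximated by smooth separating contours of arbitrarily small area. The proof therefore applies equally to minimization of the empirical loss under any positive area bound. That is the sieve estimator in Section 3.2 of Varshney and Willsky (2010).

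**Proposition 10** *If (ii) fails, then for some smooth $\eta$ no sequence of solutions is consistent.*

**Proof** By (5), we may assume that $\mathrm A(C)\le A_0$ for a constant $A_0$ that does not depend on the distribution. Take $2\eta(x)-1=\cos2\pi kx^{(1)}$. Every member of $\mathcal G_{1/k}$ has error $1/2$, whereas $R^*=1/2-1/\pi$. By Lemma 3, the excess error is at least $1/\pi-DA_0/k$, which is positive for large $k$. ■

**Proposition 11** *If (iii) fails, then no sequence of solutions is consistent for $\eta\equiv2/3$.*

**Proof** We may assume that $h=O(n^{-1/D})$ and $\rho\ge r$, where now $r=cn^{-1/D}$ for a constant $c>0$. Put $s=2r+h$ and $e'=\mathrm L(r/h)\ge e$. Place on the order of $n$ disjoint balls $B(z,s+r)$ in $\Omega$.

Call a center $z$ *good* if two requirements hold. First, $B(z,s+r)$ contains exactly $k$ examples, all labeled $-1$ and all in $B(z,r/2)$. Second, the remaining examples satisfy

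$$\sum_i\theta^{\lfloor(\|x_i-z\|-s-r)/h\rfloor}\le\Lambda. \tag{14}$$

For fixed $k$, the first requirement has probability bounded away from zero. Given the first requirement, the sum in (14) has expectation $O(nh(s+r)^{D-1})=O(1)$, with a constant independent of $k$. Take $\Lambda$ to be twice that constant. Then each center is good with probability at least some $q=q(k)>0$. Consequently, with probability at least $q/2$, a fraction at least $q/2$ of the centers are good.

Call a good center *missed* if $\varphi\ge0$ somewhere in $B(z,r/2)$. Each of its $k$ examples then has margin at most $r$ and loss at least $e'$. At every missed center, delete the contour inside $B(z,s)$, add the bounding sphere, and use the sign $-1$ inside.

The $k$ examples now have margin at least $r+h$, and so loss at most $\theta e'$. Outside the modified balls, signs are unchanged, and $|\varphi|$ is replaced by its minimum with the distance to the new spheres. By (2), (4) and (14), the losses there rise by at most $\Lambda e'$ per missed center. Each sphere adds $n\lambda\omega s^{D-1}\le\omega(s/r)^{D-1}e'$ to $n\mathrm E$.

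Since $s/r$ is bounded, we can fix $k$ so that

$$(1-\theta)k\ge\Lambda+\omega(s/r)^{D-1}+1 .$$

Then $n\mathrm E$ falls by at least $e'\ge e$ per missed center, so a solution has at most $\varepsilon_nn$ missed centers. At every other good center, $\varphi<0$ on a ball of volume $v(c/2)^D/n$. The excess error $|\{\varphi<0\}|/3$ is therefore bounded away from zero with probability at least $q/2$. ■

This completes the proof of Theorem 1.

## 4. Multicategory Least-Area Classification

The argument of Section 3.4 has a counterpart with no loss function. Let the labels lie in $\{1,\dots,M\}$, with $M\ge2$ fixed, and keep the notation $R$, $R_n$ and $R^*$. Let $m_i$ be the smaller of $h$ and half the distance from $x_i$ to the nearest example with a different label.

A classifier with boundary $C$ *separates* the training set if each $B(x_i,m_i)\cap\Omega$ misses $C$ and receives the label $y_i$. Such a classifier has zero training error almost surely. Let $A_n$ be the infimum of $\mathrm A(C)$ over separating classifiers. Balls with different labels are disjoint, so $A_n\le n\omega h^{D-1}$. A *least-area classifier* is a separating classifier with $\mathrm A(C)\le A_n+\varepsilon_nnh^{D-1}$.

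**Theorem 12** *Let $D\ge2$. If $nh^{D-1}\to\infty$ and $nh^D\to0$, then for every distribution with an input density, every sequence of least-area classifiers is consistent, and*

$$\frac{A_n}{n\,\omega h^{D-1}}\longrightarrow R^*\qquad\text{in probability}.$$

*If either condition fails, then there is a distribution with uniform inputs for which no sequence of least-area classifiers is consistent.*

**Proof** Use the notation of Section 3.4 with $\rho=h$. For large $n$, isolated examples have $m_i=h$.

Fix $\varepsilon>0$ and take $S^*\in\mathcal G_W$ from (F1). Override $S^*$ by $y_i$ on $B(x_i,m_i)$ whenever example $i$ is not isolated or is misclassified by $S^*$. Take as boundary the boundaries of the unions of these balls for each label, together with the part of $\partial S^*$ outside the balls. This classifier separates the training set, so

$$A_n\le\big(nR_n(S^*)+\#I\big)\,\omega h^{D-1}+O(1).$$

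Conversely, apply Lemma 7 to a least-area classifier $\hat y$. It gives $S\in\mathcal G_W$, equal to $\hat y$ off a set of vanishing volume, with

$$\mathrm A(C)\ge n\omega h^{D-1}\big(R_n(S)-o_P(1)\big).$$

Combining the two bounds with (F2), we obtain

$$R^*\le R(\hat y)\le\frac{A_n}{n\omega h^{D-1}}+o_P(1)\le R^*+\varepsilon+o_P(1).$$

This proves both positive claims.

If $nh^{D-1}$ is bounded on a subsequence, then so is the area, and the two-label distribution of Proposition 10 gives inconsistency.

Suppose instead that $nh^D\ge c>0$ on a subsequence. Let the labels be $1$ and $2$ with probabilities $2/3$ and $1/3$, independently of uniform inputs, and put $u=(c/n)^{1/D}\le h$. In expectation, a fixed positive fraction of the examples have label $2$ and a ball $B(x_i,2u)\subset\Omega$ that contains no other example. The corresponding balls $B(x_i,u)$ are disjoint, have volume $vc/n$, and receive label $2$. So the expected excess error stays bounded away from zero. ■

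Theorem 12 charges each piece of the boundary once. The multicategory scheme of Varshney and Willsky (2010) instead encodes the class in $\lceil\log_2M\rceil$ bits and adds the areas of the contours for the bits. Under the same separation constraints, that objective splits into one binary problem per bit.

The proof above uses only that $m_i\le h$, that $m_i=h$ for isolated examples, and that balls with different labels are disjoint. It therefore applies to each bit, and in the window of Theorem 12 each bit is learned consistently. This does not give the Bayes class in general. If the codes $00$, $01$ and $10$ have conditional probabilities $0.1$, $0.45$ and $0.45$ everywhere, then both bits converge to $0$. The error tends to $0.9$, whereas $R^*=0.55$.

## 5. Conclusion

For inputs with a density and the losses of Section 2, we have determined exactly which margin scales and regularization weights make geometric level set classification consistent. The margin scale must shrink. Above the sample spacing, the margin alone controls overfitting. Below it, surface area can select the Bayes rule even when the training data are fitted exactly. In the window of Theorem 12, the least separating area also measures the difficulty of the problem, since its normalized limit is the Bayes error.

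These results concern near-global minimizers. They do not show that contour evolution finds such minimizers, they give no rates of convergence, and they do not cover inputs concentrated on sets of zero volume.

## References

S. Akaho. SVM that maximizes the margin in the input space. *Systems and Computers in Japan*, 35(14):78–86, 2004.

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

M. Atzmon, N. Haim, L. Yariv, O. Israelov, H. Maron, and Y. Lipman. Controlling neural level sets. In *Advances in Neural Information Processing Systems*, 2019.

Q. Bai, S. Rosenberg, Z. Wu, and S. Sclaroff. Class probability estimation via differential geometric regularization. arXiv:1503.01436, 2015.

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156, 2006.

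M. Belkin, D. Hsu, and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. In *Advances in Neural Information Processing Systems*, 2018.

E. M. Boczko and T. R. Young. The signed distance function: A new tool for binary classification. arXiv:cs/0511105, 2005.

L. Bungert, N. García Trillos, and R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 12(2):921–968, 2023.

M. Burfitt, J. Brodzki, and P. Dłotko. Understanding the geometry of deep learning with decision boundary volume. arXiv:2603.14768, 2026.

L. Devroye, L. Györfi, and A. Krzyżak. The Hilbert kernel regression estimate. *Journal of Multivariate Analysis*, 65(2):209–227, 1998.

J. Ding and Z. Zhuang. Long range order for random field Ising and Potts models. *Communications on Pure and Applied Mathematics*, 77(1):37–51, 2024.

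G. Elsayed, D. Krishnan, H. Mobahi, K. Regan, and S. Bengio. Large margin deep networks for classification. In *Advances in Neural Information Processing Systems*, 2018.

N. S. Frank. Adversarial consistency and the uniqueness of the adversarial Bayes classifier. arXiv:2404.17358, 2024.

N. García Trillos and R. Murray. A new analytical approach to consistency and overfitting in regularized empirical risk minimization. *European Journal of Applied Mathematics*, 28(6):886–921, 2017.

M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In *Advances in Neural Information Processing Systems*, 2023.

N. Henze and M. D. Penrose. On the multivariate runs test. *The Annals of Statistics*, 27(1):290–298, 1999.

T. K. Ho and M. Basu. Complexity measures of supervised classification problems. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24(3):289–300, 2002.

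A. N. Kolmogorov and V. M. Tihomirov. ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations Series 2*, 17:277–364, 1961.

T. Lin, H. Xue, L. Wang, and H. Zha. Total variation and Euler's elastica for supervised learning. In *Proceedings of the International Conference on Machine Learning*, 2012.

Y. Lin. A note on margin-based loss functions in classification. *Statistics & Probability Letters*, 68(1):73–82, 2004.

U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *Journal of Machine Learning Research*, 5:669–695, 2004.

F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.

A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *Proceedings of the Conference on Learning Theory*, 2019.

K. R. Varshney and A. S. Willsky. Classification using geometric level sets. *Journal of Machine Learning Research*, 11:491–516, 2010.
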